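# Minimax theorems for separately continuous functions with contractible level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a separately continuous function on the product of two squares which violates the minimax equality, although all its nonempty sublevel and uplevel sets are closed discs. We deduce that, on a product of two contractible compact polyhedra, the equality holds for all separately continuous functions with contractible level sets if and only if one factor has dimension at most one. In the positive direction, on compacta with property $C$ the equality holds for such functions as soon as one of the two families of level sets is uniformly paraconvex. This last statement fails for separately semicontinuous functions.

*Keywords:* Minimax equality; Separate continuity; Contractible level set; Paraconvexity; Continuous selection; $C$-space

## 0. Introduction

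Let $X$ and $Y$ be nonempty metric compacta. The *sublevel* and *uplevel* sets of a function $f:X\times Y\to\mathbb R$ are, respectively,
$$\{y\in Y: f(x,y)\le c\}\qquad\text{and}\qquad\{x\in X: f(x,y)\ge c\}.$$
Nonempty sets of either kind will be called *level sets*. If they are all closed, then the numbers
$$b=\max_{x\in X}\min_{y\in Y}f(x,y),\qquad a=\min_{y\in Y}\max_{x\in X}f(x,y)$$
exist, and $b\le a$.

Two classical theorems give the minimax equality $a=b$. Sion [13] needs only semicontinuity in each variable, but the spaces and the level sets must be convex. Debreu [2] works on contractible polyhedra and needs only contractible sets of minimizers and maximizers, but $f$ must be jointly continuous. It is natural to look for a common extension: *does contractibility of the individual level sets imply $a=b$ without joint continuity?*

The known topological minimax theorems make further assumptions. Many relate different level sets to each other, typically through their finite intersections [3–5,14,16]. Others require a level set of $f$ to be open in the product [6], or one factor to be an interval [9]. Repovš and Semenov [8] avoided all these assumptions by means of selection theory. In return, they required *both* families of level sets to be uniformly paraconvex, a metric condition which implies contractibility.

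We determine how many of these two metric assumptions are needed. First, they cannot both be dropped. The question above has a negative answer even when $X$ and $Y$ are squares, $f$ is separately continuous, and every level set is a disc (Theorem 1.4). Counterexamples with contractible level sets exist on every pair of contractible compact polyhedra of dimensions at least two, and on no other pair of contractible compact polyhedra (Theorem 5.1).

Second, for separately continuous functions on compacta with property $C$, either one of the two assumptions can be replaced by contractibility (Theorem 1.5). For separately semicontinuous functions this is impossible (Example 5.2). Thus, for functions with contractible level sets on polyhedra, the number of families that must be assumed paraconvex is zero, one or two, according as $f$ is jointly continuous, separately continuous or separately semicontinuous.

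The closest one-sided result known to us is due to Ricceri [10, Theorem 1.1]. There $Y$ is convex, each $f(x,\cdot)$ is continuous and quasi-convex, and each $f(\cdot,y)$ has compact uplevel sets and a unique maximizer. Theorem 1.5 assumes neither convexity nor uniqueness. Its proof combines the two selection theorems which are applied separately in [8].

## 1. Preliminaries

All compacta are metrizable.

**Definition 1.1.** For a nonempty closed subset $P$ of a Banach space, let $\alpha_P(r)$ be the supremum of $\operatorname{dist}(q,P)/r$ over all open balls $D$ of radius $r$ and all $q\in\operatorname{conv}(P\cap D)$. The set $P$ is *$\alpha$-paraconvex* if $\alpha_P(r)<\alpha(r)$ for every $r>0$.

Throughout, $\alpha:(0,\infty)\to(0,1)$ is a fixed function with $\limsup_{r\downarrow r_0}\alpha(r)<1$ for every $r_0\ge0$. Uniform paraconvexity of a family means $\alpha$-paraconvexity of all its members for one such $\alpha$.

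**Theorem 1.2** (Michael [7], Semenov [12]). *A lower semicontinuous mapping from a paracompact space to a Banach space has a continuous selection if all its values are $\alpha$-paraconvex.*

In particular, $\alpha$-paraconvex sets are absolute retracts (ARs). The theorem also applies to $\beta=(1+\alpha)/2$. By [8, Lemma 2.1], the closure of the union of an increasing sequence of $\alpha$-paraconvex sets is $\beta$-paraconvex.

A space has *property $C$* if, given open covers $\mathcal U_1,\mathcal U_2,\dots$, one can find disjoint open families $\mathcal V_n$ refining $\mathcal U_n$ which together cover the space. Finite-dimensional compacta have this property, and so does the product of two compacta having it [11]. A space is *infinitely connected* if, for every ball $D$ of dimension $n\ge0$, every map from $\partial D$ into the space extends over $D$. For $n=0$ this means that the space is nonempty.

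**Theorem 1.3** (Uspenskii [15]). *A multivalued mapping from a compactum with property $C$ to a metric space has a continuous selection if its graph is open and its values are infinitely connected.*

Our main results are the following.

**Theorem 1.4.** *Let $X$ and $Y$ be closed squares. There is a separately continuous function $f:X\times Y\to[0,1]$ such that:*

1. *every nonempty sublevel or uplevel set is homeomorphic to the closed disc;*
2. *$\min_Y f(x,\cdot)=0$ for every $x\in X$, and $\max_X f(\cdot,y)=1$ for every $y\in Y$.*

By the Schoenflies theorem, each of these level sets is carried onto a square by a homeomorphism of the plane. Hence convexity in Sion's theorem cannot be weakened to any property of the individual level sets that is invariant under such homeomorphisms.

**Theorem 1.5.** *Let $X$ be a contractible compactum and $Y$ a nonempty compact subset of a Banach space, both with property $C$. Suppose that $f:X\times Y\to\mathbb R$ satisfies the following conditions:*

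1. *each $f(x,\cdot)$ is continuous, and its nonempty sublevel sets are $\alpha$-paraconvex;*
2. *the nonempty uplevel sets of each $f(\cdot,y)$ are compact and contractible.*

*Then $\max_X\min_Y f=\min_Y\max_X f$.*

## 2. Two lemmas

The level sets in Theorem 1.4 will be described by two banks of a channel and a row of rectangles between them. A function $u$ will locate the rectangles, and functions $h_-,h_+$ will say where the banks reach out to them. For fixed $y$, exactly one rectangle will join the two banks. For fixed $x$, none will. We first construct these three functions.

Let $u,h$ be continuous $[0,1]$-valued functions on a closed, possibly unbounded, interval. A *block* is the closure of a component of $\{u>0\}$. We call $u$ *simple* if it has finitely many blocks, these are pairwise disjoint, and $u$ is quasi-concave on each of them.

We say that $h$ *falls* on a block $B$ if

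- $h$ is nonincreasing on $B$ and takes each value in $(0,1)$ at most once there; and
- $u$ is nonincreasing on $B\cap\{h<1\}$.

The first condition is preserved under finite maxima. Suppose that $h$ falls on $B$. Then $B$ has *type $L$* if it has a left endpoint and $h=1$ at that point. It has *type $L_0$* if $h=0$ on $B$. Reversing the direction of the interval defines the word *rises* and the types $R$ and $R_0$.

Put $\kappa(z)=\min\{1,\max\{0,z\}\}$. For $(\xi,\eta)\in\mathbb R^2$, write $\delta=\eta-\xi$.

**Lemma 2.1.** *There are separately continuous functions $U,V,W:\mathbb R^2\to[0,1]$ such that:*

1. *$(U,V,W)=(1,0,0)$ if $\delta\le0$ or $\delta\ge8$, and $U=0$ if $3\le\delta\le6$;*
2. *on each horizontal or vertical line, $U$ is simple, $\{\delta\ge6\}$ is a block, and the types of the successive blocks are as follows (a string of $L$'s may be empty).*

| pair | $\xi$ increasing | $\eta$ increasing |
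|---|---|---|
| $(U,V)$ | $L_0,L,\dots,L$ | $L_0,L,\dots,L,R_0$ |
| $(U,W)$ | $R,L,\dots,L$ | $L_0,L,\dots,L$ |

**Proof.** For $k\in\mathbb Z$, let
$$\tau_k(\xi,\eta)=\begin{cases}0,&\eta\le k,\\ 8(\eta-k)/(\eta-\xi),&\xi<k<\eta,\\ 8,&k\le\xi\text{ and }k<\eta.\end{cases}$$
Define
$$\varphi(\tau)=\min\{\kappa(\tau-1),\kappa(6-\tau)\},\qquad \psi(\tau)=\min\{\kappa(\tau-3),\kappa(7-\tau)\}.$$
Thus $\varphi=1$ exactly on $[2,5]$, and $\psi=1$ exactly on $[4,6]$. Put
$$G=\max_k\varphi(\tau_k),\qquad H=\max_k\psi(\tau_k).$$
On a bounded set, only finitely many terms are nonzero.

Fix a horizontal or vertical line. We may ignore those $k$ for which $\tau_k$ takes no values on the line other than $0$ and $8$. Every other $\tau_k$ is continuous and nondecreasing on the line, and takes each value in $(0,8)$ exactly once. Hence $G$ and $H$ are separately continuous. They vanish for $\delta\le0$. If $\delta\ge3$, then $[\eta-5\delta/8,\eta-\delta/4]$ contains an integer, so $G=1$.

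Set
$$U=\max\{1-G,\kappa(\delta-6)\},\qquad V=\min\{H,\kappa(4-\delta)\},$$
$$W=\max\bigl\{V,\min\{\kappa(\delta-4),\kappa(8-\delta)\}\bigr\}.$$
Then (1) holds. On the block $\{\delta\ge6\}$ we have $U=\kappa(\delta-6)$, $V=0$ and $W=\kappa(8-\delta)$. This gives the stated type of the first block when $\xi$ increases, and of the last block when $\eta$ increases.

The remaining blocks are the closures of the components of $\{G<1\}$. On them $U=1-G$ and $V=W=H$. The subset $\{G=1\}$ of our line is the union of the ray $\{\delta\ge3\}$ and finitely many nondegenerate compact intervals. So these blocks are finite in number and disjoint.

Let $C$ be a component of $\{G<1\}$. For each relevant $k$, either $\tau_k>5$ throughout $C$ or $\tau_k<2$ throughout $C$. Call $k$ *past* or *future* accordingly. On $\overline C$, the function $1-\varphi(\tau_k)$ is nondecreasing for past $k$ and nonincreasing for future $k$. As a minimum of monotone functions, $U$ is quasi-concave.

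Only past indices contribute to $H$ on $\overline C$. Hence $H$ is nonincreasing there and takes each value in $(0,1)$ at most once. Where $H<1$, every past index has $\tau_k>6$ and contributes nothing to $G$, so $U$ is nonincreasing. Thus $H$ falls on $\overline C$.

If $C$ has a left endpoint, then some $\tau_k$ belongs to $[2,5]$ at that point. This index is past, so the value is $5$, and $H=1$ there. The block has type $L$. If $C$ has no left endpoint, then the line is vertical and $C$ is its first component. There are no past indices in this case, and the type is $L_0$. $\square$

Let $J=[-8,8]$.

**Lemma 2.2.** *There are separately continuous functions $u,h_-,h_+:J^2\to[0,1]$ of $(s,t)$ such that $h_-h_+=0$ and the following conditions hold.*

1. *For each fixed $t$, there is $s_*\in\{-1,1\}$ with $u(s_*,t)=1$ and with these properties. On $[-8,s_*]$, the function $u$ is simple, $h_+=0$, and all blocks have type $L$ for $h_-$. On $[s_*,8]$, the function $u$ is simple, $h_-=0$, and all blocks have type $R$ for $h_+$.*
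2. *For each fixed $s$, the function $u$ is simple, equals $1$ at $t=\pm8$, and has at least two blocks. On each block one of $h_-,h_+$ vanishes identically. The other falls if the block is the first, rises if it is the last, and gives it type $L$ or $R$ in all remaining cases.*

**Proof.** Choose increasing homeomorphisms
$$\xi:[-8,1)\to[0,\infty),\qquad \eta:(-8,-1)\to\mathbb R,\qquad \zeta:(-1,1)\to\mathbb R$$
with $\xi(-1)=1$ and $\eta(-4)=5$. The rectangles
$$\Pi_1=[-8,1)\times(-8,-1),\qquad \Pi_2=(-1,1)^2,\qquad \Pi_3=-\Pi_1$$
are disjoint and open in $J^2$. Define
$$(u,v_-,v_+)(s,t)=\begin{cases}(U,V,0)(\xi(s),\eta(t))&\text{on }\Pi_1,\\ (U,W,0)(\zeta(t),\zeta(s))&\text{on }\Pi_2,\\ (U,0,V)(\xi(-s),\eta(-t))&\text{on }\Pi_3,\\ (1,0,0)&\text{elsewhere.}\end{cases}$$
Notice that the variables are exchanged on $\Pi_2$. By Lemma 2.1(1), on each horizontal or vertical line this triple equals $(1,0,0)$ outside a compact subset of $\Pi_1\cup\Pi_2\cup\Pi_3$. It is therefore separately continuous. Put
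$$\ell(s,t)=\kappa\bigl(|t+4|/12-s-2\bigr),$$
$$h_-=\max\{v_-,\ell(s,t)\},\qquad h_+=\max\{v_+,\ell(-s,-t)\}.$$
We have $\ell(-8,t)=1$, and $\ell(s,t)=0$ for $s\ge-1$. If $h_->0$, then either $s<-1$, or $s<1$ and $t<1$. If $h_+>0$, then either $s>1$, or $s>-1$ and $t>1$. Hence $h_-h_+=0$.

Outside $\Pi_2$, the reflection $(s,t)\mapsto(-s,-t)$ preserves $u$ and exchanges $h_-$ with $h_+$. It suffices to prove (1) for $t\le1$ and (2) for $s<1$.

(1) Take $s_*=1$. On $[1,8]$ we have $u=1$, $h_-=0$ and $h_+=\ell(-s,-t)$, which gives one block of type $R$. On $[-8,1]$ we have $h_+=0$. Here the pair $(u,v_-)$ is either identically $(1,0)$, or comes from a pattern $L_0,L,\dots,L$ of Lemma 2.1, truncated on the left or extended by constants. Thus $v_-$ falls on each block, and equals $1$ at its left endpoint unless that endpoint is $-8$. After taking the maximum with $\ell(\cdot,t)$, all blocks have type $L$.

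(2) Suppose first that $s\le-1$. Then $h_+=0$, and $(u,v_-)$ has the pattern $L_0,L,\dots,L,R_0$. At $t=-4$ we have $\delta=5-\xi(s)\in[4,5]$. So the last block lies in $\{t>-4\}$, and all the others lie in $\{t<-4\}$. The function $\ell(s,\cdot)$ is nonincreasing before $-4$ and nondecreasing after $-4$, strictly so where its values are in $(0,1)$. This gives (2).

If $|s|<1$, then $h_\pm=v_\pm$. The three rectangles contribute, in order, the patterns
$$L_0,L,\dots,L,R_0\quad\big|\quad R,L,\dots,L\quad\big|\quad L_0,R,\dots,R,R_0.$$
The first two refer to $h_-$ and the third to $h_+$. Each has at least two blocks, by Lemma 2.1(1). At $t=-1$, the adjacent blocks of types $R_0$ and $R$ merge into one of type $R$. At $t=1$, the adjacent blocks of types $L$ and $L_0$ merge into one of type $L$. On both merged blocks $h_+=0$, and $u$ is quasi-concave because it equals $1$ at the junction. This proves (2). $\square$

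## 3. Proof of Theorem 1.4

Let $X=Y=J^2$, with points $x=(s,p)$ and $y=(t,q)$. Using the functions of Lemma 2.2, put
$$\begin{aligned}
f_0&=\min\{u(s,t),\ 2-|p|,\ 2-|q|\},\\
f_-&=\min\{2-p,\ 2-q,\ 10h_-(s,t)-5-p-q\},\\
f_+&=\min\{2+p,\ 2+q,\ 10h_+(s,t)-5+p+q\},
\end{aligned}$$
and
$$f=\kappa\bigl(\max\{f_0,f_-,f_+\}\bigr).$$
This function is separately continuous. We claim that:

(i) every uplevel set with $0<c\le1$ is a disc;

(ii) every sublevel set with $0\le c<1$ is a disc.

For all other $c$, the sets are empty or equal to the whole square. Since discs are nonempty, (i) for $c=1$ and (ii) for $c=0$ give assertion (2). So the claims imply the theorem.

Fix $c\in[0,1]$ and let $r=2-c$. For a parameter $z\in J$, define functions of $(s,t)$ by
$$g_-=\min\{r,\ 10h_--5-z-c\},\qquad g_+=\max\{-r,\ 5-10h_+-z+c\}.$$
We have $-7\le g_-\le r$ if $z\le r$, and $-r\le g_+\le7$ if $z\ge-r$. If $|z|\le r$, then
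$$\begin{aligned}h_-=0&\ \Rightarrow\ g_-<-r,&\qquad h_-=1&\ \Rightarrow\ g_-=r,\\ h_+=0&\ \Rightarrow\ g_+>r,& h_+=1&\ \Rightarrow\ g_+=-r.\end{aligned}\tag{3.1}$$
In this case $g_-<g_+$ everywhere, because $h_-h_+=0$.

We shall also use the following observation.

$(*)$ *Suppose that $h$ falls on a block $B$ of a simple function $u$. If the interval $B\cap\{u\ge c\}$ or $B\cap\{u>c\}$ is nonempty, then its left end is either the left end of $B$ or a point where $h=1$.*

Indeed, otherwise $u$ would be nonincreasing near that end, and the interval would extend farther to the left.

**Proof of (i).** Fix $y=(t,q)$ and take $z=q$. If $q<-r$, the uplevel set is $\{p\le g_-(s)\}$. If $q>r$, it is $\{p\ge g_+(s)\}$. Both are discs. If $|q|\le r$, it is
$$\{p\le g_-(s)\}\ \cup\ \bigl(\{u\ge c\}\times[-r,r]\bigr)\ \cup\ \{p\ge g_+(s)\}.$$
Let $D_-$ be the union of the first set and the part of the second with $s\le s_*$. Let $D_+$ be the union of the third set and the part of the second with $s\ge s_*$.

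Consider a block $B$ in $[-8,s_*]$ for which $B\cap\{u\ge c\}=[s_1,s_2]$ is nonempty. By Lemma 2.2(1), $(*)$ and (3.1), the function $g_-$ is nonincreasing on this interval and $g_-(s_1)=r$. If $g_-(s_2)=r$, the corresponding rectangle already lies in $\{p\le g_-\}$. Otherwise, let $s'<s_2$ be the last point of $[s_1,s_2]$ where $g_-=r$. Adding the rectangle amounts to adding the disc
$$\bigl\{s'\le s\le s_2,\ \ \max\{g_-(s),-r\}\le p\le r\bigr\}.$$
This disc meets $\{p\le g_-\}$ exactly in a nondegenerate arc of the graph of $g_-$.

Two discs whose intersection is a common boundary arc have a disc as their union. The added discs belonging to different blocks are disjoint. Hence $D_-$ is a disc, and likewise so is $D_+$. By Lemma 2.2(1) and (3.1), their intersection is the common boundary arc $\{s_*\}\times[-r,r]$. This proves (i).

**Proof of (ii).** Fix $x=(s,p)$ and take $z=p$. If $p\le-r$, the sublevel set is the disc $\{q\ge g_-(t)\}$. If $p\ge r$, it is the disc $\{q\le g_+(t)\}$. If $|p|<r$, it is
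$$D\setminus\bigl(\{u>c\}\times(-r,r)\bigr),\qquad\text{where }D=\{g_-(t)\le q\le g_+(t)\}.$$
The set $D$ is a disc. We show that each rectangle removes either nothing or one side of a cross-cut.

Let $B$ be a block for which $C=B\cap\{u>c\}$ is nonempty, and let $t_1<t_2$ be the ends of $C$. We may reverse the $t$-axis. We may also exchange $h_-$ with $h_+$ while changing the signs of $p$ and $q$. By Lemma 2.2(2), we can thus assume that $h_+=0$ on $B$, that $h_-$ falls on $B$, and that $B$ is either the first block or an intermediate block of type $L$. Then:

- $t_2<8$, $t_2\notin C$, and $g_+>r$ on $B$;
- $g_-$ is nonincreasing on $B$, and takes the value $-r$ at most once there, since $g_-=-r$ forces $0<h_-<1$;
- by $(*)$, either $g_-(t_1)=r$, or $t_1=-8\in C$.

If $g_-(t_2)=r$, nothing is removed. Otherwise, let $t'$ be the last point of $[t_1,t_2]$ where $g_-=r$, and put $t'=-8$ if there is no such point. Consider the disc
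$$E=\bigl\{t'\le t\le t_2,\ \ \max\{g_-(t),-r\}\le q\le r\bigr\}\subset D.$$
Let $\Gamma$ be the part of $E$ lying on the three lines $q=r$, $t=t_2$ and $q=-r$. The set removed from $D$ is exactly $E\setminus\Gamma$.

The set $\Gamma$ is an arc. It runs from $(t',r)$ to $(t_2,r)$, then downwards, and then, if $g_-(t_2)<-r$, leftwards until it reaches the graph of $g_-$ or the side $t=-8$. By the three properties above, its ends lie on $\partial D$ and all its other points lie in the interior of $D$. The rest of $\partial E$ lies on $\partial D$.

Thus $\Gamma$ cuts $D$ into two discs, one of which is $E$. Removing $E\setminus\Gamma$ leaves the other one. The compact sets $E$ belonging to different blocks are disjoint, so we can repeat this operation for each of the finitely many blocks. The result is a disc. $\square$

## 4. Proof of Theorem 1.5

We apply Theorem 1.3 twice to spaces of selections. The second application produces a self-map of a compact AR without fixed points. Obtaining such a map from Uspenskii's theorem is a known device; compare [1,15].

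Suppose that $b<c<a$. The space $Y$ is itself a sublevel set, and hence an AR. Put $\widehat Y=Y\times[0,1]^3$, and extend $f$ to $X\times\widehat Y$ so that it does not depend on the new coordinates. Then $\widehat Y$ is a compact AR with property $C$. Set
$$N(x)=\{y\in\widehat Y:f(x,y)<c\},\qquad A(y)=\{x\in X:f(x,y)\ge c\}.$$
Each $A(y)$ is nonempty, compact and contractible. Each $N(x)$ is nonempty and open. It is also infinitely connected, because each of its compact subsets lies in a contractible sublevel set contained in $N(x)$.

Let $K$ be a compactum. A continuous map $\sigma$ from a closed subset of $K\times X$ to $\widehat Y$ will be called *admissible* if
$$\sup f\bigl(x,\sigma(k,x)\bigr)<c.$$

**Step 1.** *Every admissible map extends to an admissible map on $K\times X$.*

Choose $e\in(b,c)$ larger than the above supremum. As in [8], the mapping
$$(k,x)\mapsto\operatorname{Cl}\{y\in Y:f(x,y)<e\}$$
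has nonempty $\beta$-paraconvex values. It is lower semicontinuous because every $f(\cdot,y)$ is upper semicontinuous. On the domain of $\sigma$, replace its values by the singletons given by the $Y$-coordinate of $\sigma$. Both properties persist. Theorem 1.2 now extends that coordinate with $f\le e$, and Tietze's theorem extends the other three.

**Step 2.** *If $y\in N(x)$, then the inclusion $N(x)\setminus\{y\}\to\widehat Y\setminus\{y\}$ is a weak homotopy equivalence.*

Apply the Mayer–Vietoris sequence to the open cover of $\widehat Y$ by $N(x)$ and $\widehat Y\setminus\{y\}$. Since $N(x)$ and $\widehat Y$ are acyclic, the inclusion induces isomorphisms in integral homology.

Write $y=(y_0,w)$. Each of the two punctured spaces has the form $(O\times[0,1]^3)\setminus\{y\}$ with $O$ simply connected. A small change in the last three coordinates moves any point or loop of this space into the simply connected subset $O\times([0,1]^3\setminus\{w\})$. Thus both spaces are simply connected, and Whitehead's theorem applies.

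**Step 3.** *Fix $y\in\widehat Y$ and put $Z=\widehat Y\setminus\{y\}$. For every ball $D$, each admissible map $\sigma:\partial D\times X\to Z$ has an admissible extension $D\times X\to Z$.*

Let
$$T=D\times X,\qquad T_0=(\partial D\times X)\cup(D\times A(y)).$$
By Step 1, $\sigma$ has an admissible extension $\sigma_0:T_0\to\widehat Y$. It omits $y$, because $f(x,y)\ge c$ on $A(y)$.

The space $Z$ is an ANR. By Borsuk's homotopy extension theorem, the restriction map $C(X,Z)\to C(A(y),Z)$ is a Serre fibration. It is also a homotopy equivalence, since the inclusion $A(y)\subset X$ is one. It therefore has the lifting property for the pair $(D,\partial D)$. In other words, $\sigma_0$ extends to a continuous map $g:T\to Z$. It remains to make this extension admissible.

Let $\Omega$ be the space, with the uniform metric, of all pairs $(\gamma,e)$ such that $e<c$, the map $\gamma:T\times[0,1]\to\widehat Y$ is a homotopy starting at $g$ and stationary on $T_0$, and
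$$f\bigl(x,\gamma((k,x),1)\bigr)\le e\qquad\text{for all }(k,x)\in T.$$
The mapping
$$\Psi(t)=\{(\gamma,e)\in\Omega:\ \gamma(\{t\}\times[0,1])\subset Z\},\qquad t\in T,$$
has an open graph. We check that its values are infinitely connected.

Fix $t=(k,x)$, a ball $E$, and a map $z\mapsto(\gamma_z,e_z)$ from $\partial E$ to $\Psi(t)$. We first extend the paths $\gamma_z(t,\cdot)$ to a continuous family of paths $\omega_z$, $z\in E$. If $t\in T_0$, take the constant path at $g(t)$. If $t\notin T_0$, then $y\in N(x)$. By Step 2, the space of paths in $Z$ from $g(t)$ to $N(x)\setminus\{y\}$ is a homotopy fibre of a weak equivalence. It is thus infinitely connected, and we choose the extension in this space.

On the closed set
$$R=(\partial E\times T)\cup(E\times T_0)\cup(E\times\{t\})\subset E\times T$$
we now have a continuous family of paths. On its three parts these are, respectively, the paths of $\gamma_z$, the constant paths, and the paths $\omega_z$. Their endpoints form an admissible map on $R$. For the third part, this holds because $f(x,\cdot)$ attains its maximum on the compact set $\{\omega_z(1):z\in E\}\subset N(x)$.

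By Step 1, extend the endpoint map admissibly over $E\times T$. Choose a bound $e'<c$ for this extension which is at least as large as every $e_z$. Together with the initial map $g$, these data define a map
$$(R\times[0,1])\cup(E\times T\times\{0,1\})\to\widehat Y.$$
It extends over $E\times T\times[0,1]$, since $\widehat Y$ is an AR. We have extended $z\mapsto(\gamma_z,e')$ to a map $E\to\Psi(t)$. Raising $e_z$ linearly to $e'$ is a homotopy in $\Psi(t)$, so the original map extends as well.

The compactum $T$ has property $C$. Theorem 1.3 gives a selection $t\mapsto(\gamma^t,e^t)$ of $\Psi$. The continuous map $t\mapsto\gamma^t(t,1)$ takes values in $Z$ and extends $\sigma_0$. It is admissible because $\max_T e^t<c$. This proves Step 3.

**Step 4.** Let $\Sigma$ be the space, with the uniform metric, of pairs $(\sigma,e)$ such that $e<c$, the map $\sigma:X\to\widehat Y$ is continuous, and $f(x,\sigma(x))\le e$ for all $x$. Put
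$$\Theta(y)=\{(\sigma,e)\in\Sigma:\ y\notin\sigma(X)\},\qquad y\in\widehat Y.$$
Since $X$ is compact, $\Theta$ has an open graph. Step 3, followed by the same adjustment of $e$, shows that its values are infinitely connected. Theorem 1.3 gives a selection $y\mapsto(\sigma^y,e^y)$.

For any fixed $x_0\in X$, the map $y\mapsto\sigma^y(x_0)$ is a continuous self-map of $\widehat Y$ without fixed points. This is impossible for a compact AR. Hence $a=b$. $\square$

## 5. Some generalizations

Theorem 1.4 can be transplanted to other spaces. For polyhedra this gives a complete classification.

**Theorem 5.1.** *For contractible compact polyhedra $X$ and $Y$, the following are equivalent:*

1. *$\min\{\dim X,\dim Y\}\le1$;*
2. *the minimax equality holds for every separately continuous function on $X\times Y$ whose nonempty sublevel and uplevel sets are contractible.*

**Proof.** (1)$\Rightarrow$(2). This is a variant of the classical connectedness argument; compare [9,14,16]. Exchanging the variables and changing the sign of $f$ if necessary, assume that $Y$ is a tree. Suppose that $b<c<a$. The sets
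$$N(x)=\{y:f(x,y)<c\},\qquad P(y)=\{x:f(x,y)>c\}$$
are nonempty. They are connected, being increasing unions of level sets.

For $x\in P(y)$, the set $N(x)$ lies in one component of $Y\setminus\{y\}$. A point of $N(x)$ remains in $N(x')$ for $x'$ near $x$. So this component depends locally constantly on $x$, and is the same for all $x\in P(y)$. Denote it by $C(y)$.

If $x\in P(y)$ and $w\in N(x)$, then $w\ne y$, and $w\in C(y')$ for every $y'$ near $y$. Hence the direction from $y$ towards $C(y)$ is constant on each open edge. Moreover, every vertex has an outgoing edge for the resulting orientation. This is impossible, since a tree has fewer edges than vertices.

(2)$\Rightarrow$(1). Suppose that $m=\dim X\ge2$ and $n=\dim Y\ge2$. Identify open simplices of top dimension with $\mathbb R^m\subset X$ and $\mathbb R^n\subset Y$. Take the function $f$ of Section 3, and regard $g=2f-1$ as a function on $J^m\times J^n$ depending only on the first two coordinates of each factor. Its level sets are balls.

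In either Euclidean space, let $\rho$ be the nearest point retraction onto the cube, and let $\lambda$ be the distance to the cube. Define
$$G(x,y)=g(\rho x,\rho y)-\lambda(x)+\lambda(y),$$
$$M(x)=\max\{0,1-\lambda(x)\},\qquad \mu(y)=\min\{0,\lambda(y)-1\},$$
$$F=\max\{\mu,\min\{G,M\}\}=\min\{M,\max\{G,\mu\}\}.$$
If $\lambda(x)\ge2$, then $F=\mu(y)$. If $\lambda(y)\ge2$, then $F=M(x)$. Extend $M$ and $\mu$ by zero to $X$ and $Y$. Put $F=\mu(y)$ for $x\notin\mathbb R^m$, and $F=M(x)$ for $y\notin\mathbb R^n$. This defines a separately continuous function $F:X\times Y\to[-1,1]$.

Consider $\{x:F(x,y)\ge c\}$ with $c\le1$. If $c\le\mu(y)$, this set is $X$. Suppose that $c>\mu(y)$. For $y\notin\mathbb R^n$, the set is $\{\lambda\le1-c\}$, which is nonempty and convex. For $y\in\mathbb R^n$, it is
$$\{x\in\mathbb R^m:\ G(x,y)\ge c,\ M(x)\ge c\}.$$
Moving $x$ along the segment to $\rho x$ decreases neither $G$ nor $M$. So this set deformation retracts onto
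$$\{x\in J^m:\ g(x,\rho y)\ge c-\lambda(y)\},$$
which is a ball. Thus all uplevel sets with $c\le1$ are nonempty and contractible. By symmetry, so are all sublevel sets with $c\ge-1$. For $F$ we obtain $b=-1$ and $a=1$, and (2) fails. $\square$

Finally, the continuity of $f(x,\cdot)$ in Theorem 1.5 cannot be weakened to lower semicontinuity, even if the sublevel sets are convex. The analogous fact for Ricceri's theorem is shown in [10, Example 1.1] with a disconnected space $X$.

**Example 5.2.** Let $X$ be a disc with boundary $\mathbb R/4\mathbb Z$. Let $Y$ be a triangle with vertices $v_0,v_1,v_2$ and barycentric coordinates $\lambda_0,\lambda_1,\lambda_2$, and put $v_3=v_0$. Define $f:X\times Y\to[0,1]$ as follows.

- If $x$ is interior to $X$, then $f(x,\cdot)=0$.
- If $x=i\in\{0,1,2,3\}$, then $f(x,\cdot)$ is $0$ at $v_i$ and $1$ elsewhere.
- If $x\in(i,i+1)$ with $i\in\{0,1,2\}$, then $f(x,\cdot)$ is $0$ on $[v_i,v_{i+1}]$ and $1$ elsewhere.
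- If $x\in(3,4)$, then $f(x,v_0)=0$ and, for $y\ne v_0$,
$$f(x,y)=\max\Bigl\{0,\ 1-\frac{\min_i\lambda_i}{(4-x)(\lambda_1+\lambda_2)}\Bigr\}.$$

For $0\le c<1$, each sublevel set is a face of $Y$ or the set
$$\{\min_i\lambda_i\ge(1-c)(4-x)(\lambda_1+\lambda_2)\}.$$
It is therefore nonempty, compact and convex.

For $0<c\le1$, each uplevel set is the complement in $\partial X$ of an open arc. For interior $y$, this arc is $(x',4)$ with some $x'\in[3,4)$. For $y$ in the open edge $(v_i,v_{i+1})$, it is $(i,i+1)$. For $y=v_1,v_2,v_0$, it is $(0,2)$, $(1,3)$, $(2,5)$, respectively. So these uplevel sets are closed arcs. All hypotheses of Theorem 1.5 hold except the continuity of $f(x,\cdot)$, yet $b=0$ and $a=1$.

We do not know whether property $C$ can be omitted from Theorem 1.5.
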